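# Generalized Rank Regression in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized rank regression (GRR) estimates $p$ slopes from $n$ observations through a loss that is non-smooth and, for non-monotone scores, non-convex. Tu, Wu, Zhang and Zhou (2026) proved that some stationary point of this loss is asymptotically normal when $p^3\log^3n=o(n)$. We show that for every Lipschitz score the condition $p\log n=o(n)$ suffices, and that the conclusion holds for all stationary points in a fixed neighborhood of the true parameter. The limit has the classical variance and a deterministic centering. The centering is negligible under symmetry, or when the design satisfies a Poincaré inequality. For a general sub-Gaussian design it is negligible when $p^2=o(n)$, and this threshold is sharp. We also reduce the Bahadur remainder from $(p\log n)^{3/2}/n$ to the optimal order $p/n$, for $\log^2n\le p\le n/\log^5n$. For scores with jumps we prove normality when $p^2\log^2n=o(n)$.

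## 1 Introduction

Rank-based estimators are a standard alternative to least squares when the errors may be heavy-tailed, since they require no moments of the noise. Without sparsity, however, their distribution theory covers only models with few covariates. Consider independent and identically distributed observations from
$$Y_i=X_i^\top\beta^*+\epsilon_i,\qquad i=1,\dots,n,$$
where $\epsilon_i$ is independent of $X_i\in\mathbb R^p$ and $p$ may grow with $n$. Given scores $a_n(1),\dots,a_n(n)$, rank regression uses the loss
$$\mathcal L(\beta)=\sum_{i=1}^n a_n(R_i)\,(Y_i-X_i^\top\beta),\tag{1}$$
where $R_i$ is the rank of the $i$-th residual.

Jurečková (1969, 1971) and Jaeckel (1972) treated monotone scores with fixed $p$, and Wang et al. (2020) studied Wilcoxon scores in sparse models. Tu et al. (2026) allowed non-monotone scores, which are needed for efficiency under Cauchy or multimodal noise. Their Theorem 2 gives a stationary point of (1) whose Bahadur remainder is $O_{\mathbb P}\{(p\log n)^{3/2}/n\}$, with an extra term $(p\log n/n)^{3/4}$ if the score has jumps. Normality follows when $p^3\log^3n=o(n)$. We know of no wider range for GRR.

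More is known for smooth $M$-estimators. Following Huber (1973), Portnoy (1985) and Mammen (1989) reached dimensions of order $n^{2/3}$, up to logarithms. Lin et al. (2024) obtained that range for smooth $Z$-estimators after removing a bias. For smoothed quantile regression, He et al. (2023) require $p^{8/3}=o(n)$. Leave-one-out methods reach $p\asymp n$ for smooth convex losses (El Karoui et al., 2013; Lei et al., 2018); see also Louart (2026) for regularized estimators. These arguments do not apply to (1), for two reasons.

(a) The loss is not a sum of independent terms. It is piecewise affine and may have many stationary points, so there is no Hessian to invert.

(b) Smoothing the ranks helps only if the fitted residuals do not cluster. With $p$ free parameters, about $p$ residuals can be made to coincide, so clustering cannot be excluded uniformly in $\beta$.

We address (a) with an auxiliary estimator built from the soft ranks of Blondel et al. (2020), which are projections onto the permutahedron. We address (b) by showing that the residuals of this particular estimator do not cluster, through a change of variables in the spirit of Wegner (1981). Every nearby stationary point of (1) then lies within $o(n^{-1/2})$ of the auxiliary estimator, which we linearize by a leave-one-out argument. The auxiliary estimator is only a device in the proof. The results concern the unmodified loss (1).

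Section 2 states the main results. Section 3 draws consequences for computation and inference, and Section 4 concludes. The proofs are in the supplementary material.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Scalar functions act on vectors coordinatewise. Constants $C$ do not depend on $n$ or $p$. "With high probability" (w.h.p.) means with probability $1-O(n^{-10})$. Any fixed exponent can be had by enlarging the constants, so unions over polynomially many events are harmless. On such events, $o(\cdot)$ denotes a deterministic bound.

## 2 Generalized Rank Regression with Many Covariates

### 2.1 Theoretical analysis

The noise has distribution function $F$ and density $f$. Both $f$ and the function $\varphi$ below are fixed as $n$ grows.

**Condition 1.** $\mathbb EX=0$, the eigenvalues of $\Sigma=\mathbb EXX^\top$ lie in $[\nu,1/\nu]$ for a constant $\nu>0$, and the sub-Gaussian norms of $v^\top X$ are uniformly bounded over unit vectors $v$.

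**Condition 2.** The density is positive, and $\ell=\log f$ is locally absolutely continuous with $|\ell'(x)-\ell'(y)|\le L(1+|x-y|)$. The derivative $f'=f\ell'$ has bounded variation.

**Condition 3.** There is a bounded $\varphi:[0,1]\to\mathbb R$ with
$$\int_0^1\varphi=0,\qquad\int_0^1\varphi^2=1,\qquad c_H:=-\int\varphi\{F(x)\}f'(x)\,dx>0,$$
and $\sum_i\{a_n(i)-\varphi(i/n)\}^2\le C$. Either

- 3a) $\varphi$ is Lipschitz, or
- 3b) $\varphi$ is Lipschitz between finitely many jump points $x_1,\dots,x_K\in(0,1)$.

The conditions of Tu et al. (2026) imply these. In particular, a bounded $\ell''$ implies Condition 2, which also admits the Laplace density. Condition 3a) covers the Wilcoxon score and the sinusoidal score that is optimal for Cauchy noise.

Put $\psi=\varphi\circ F$, and define the remainder
$$R_n(\beta)=\beta-\beta^*-c_H^{-1}\Sigma^{-1}\frac1n\sum_{i=1}^n\psi(\epsilon_i)X_i .$$
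Let $\mathcal S_n$ be the set of Clarke stationary points of $\mathcal L$ in the region $|\Sigma^{1/2}(\beta-\beta^*)|\le\delta_0$, where $\delta_0>0$ is a sufficiently small constant.

**Theorem 1 (Bahadur representation).** *Assume Conditions 1–3 and $p\log n=o(n)$. With high probability, $\mathcal S_n$ contains every minimizer of $\mathcal L$ over the region, and every $\hat\beta\in\mathcal S_n$ satisfies:*

*a) under Condition 3a),*
$$|R_n(\hat\beta)|\le C\Big\{\frac{p+\sqrt p\,\log n}{n}+\Big(\frac{p\log n}{n}\Big)^{5/4}\Big\};$$

*b) under Condition 3b), $|R_n(\hat\beta)|\le C(p\log n/n)^{3/4}$.*

The bound in a) is $O(p/n)$ when $\log^2n\le p\le n/\log^5n$. Once $p$ exceeds $\sqrt n$, it is too large to give a limit law. The main result shows that, in any one direction, the remainder is deterministic to the required order.

**Theorem 2 (Asymptotic normality).** *Assume Conditions 1–3, and either*

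*a) Condition 3a) and $p\log n=o(n)$, or*

*b) Condition 3b) and $p^2\log^2n=o(n)$.*

*There are deterministic vectors $b_n$ such that, for all nonzero $v_n\in\mathbb R^p$,*
$$\sup_{\hat\beta\in\mathcal S_n}\big|v_n^\top\{R_n(\hat\beta)-b_n\}\big|=o_{\mathbb P}(|v_n|/\sqrt n).$$
*Hence any choice of $\hat\beta\in\mathcal S_n$ satisfies*
$$\frac{\sqrt n}{\sigma_{v_n}}\,v_n^\top(\hat\beta-\beta^*-b_n)\xrightarrow{d}\mathcal N(0,1),\qquad\sigma_v^2=c_H^{-2}\,v^\top\Sigma^{-1}v .$$
*In case b) one may take $b_n=0$. In case a) one may take $b_n=0$ if any one of the following holds:*

*(i) $p^2=o(n)$;*

*(ii) $X$ and $-X$ have the same law;*

*(iii) the noise is symmetric about some point and $\varphi(1-u)=-\varphi(u)$;*

*(iv) $\operatorname{Var}h(X)\le C\,\mathbb E|\nabla h(X)|^2$ for all Lipschitz $h$.*

**Remark 1.** The range in case a) is within a logarithm of the largest possible, since for $p>n$ the loss is constant along the null space of the design. Assumption (iv) holds, for example, for strongly log-concave designs, and allows both the design and the noise to be skewed.

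**Remark 2.** For monotone scores the loss is convex, and $\mathcal S_n$ is w.h.p. the set of global minimizers. Theorem 2 therefore also applies to the classical Jaeckel estimator.

### 2.2 The bias and the threshold $p\asymp\sqrt n$

The centering cannot always be dropped. It has the form of the bias of order $p/n$ known for smooth $M$- and $Z$-estimators (Huber, 1973; Lin et al., 2024).

**Proposition 3.** *Assume Conditions 1, 2 and 3a), $\log^2n=o(p)$ and $p\log^5n=o(n)$. The vector $b_n$ constructed in the proof of Theorem 2 satisfies, in Euclidean norm,*
$$b_n=\frac\kappa n\,\Sigma^{-1}\mathbb E\big[(X^\top\Sigma^{-1}X)X\big]+o(p/n),\qquad \kappa=-\frac{\int\psi'f'}{2c_H^3}-\frac{\int\psi\psi'f}{c_H^2}.$$
*If the leading term has order $p/n$, then $|R_n(\hat\beta)|\ge p/(Cn)$ with probability bounded away from zero.*

**Example.** Take the Wilcoxon score $\varphi(u)=\sqrt{12}(u-1/2)$ and $F(x)=(1+e^{-x})^{-2}$. Then $f\{F^{-1}(u)\}=2u(1-\sqrt u)$, so
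$$c_H^2=\frac{12}{25},\qquad\int\psi'f'=0,\qquad\int\psi\psi'f=-\frac{12}{210},\qquad\kappa=\frac5{42}.$$
Let $X=(\zeta,\sqrt{1+\zeta/2}\,\gamma)$, where $\zeta$ is a random sign independent of $\gamma\sim\mathcal N(0,I_{p-1})$. Then $\Sigma=I$ and $\mathbb E[\zeta|X|^2]=(p-1)/2$. If $p/\sqrt n\to\tau\in(0,\infty)$, then
$$\sqrt n(\hat\beta_1-\beta_1^*)\xrightarrow{d}\mathcal N(5\tau/84,\;25/12).$$
Thus neither the rate $p/n$ in Theorem 1a) nor the condition $p^2=o(n)$ in (i) can be improved.

## 3 Computation and Statistical Inference

The second stage of the algorithm of Tu et al. (2026) iterates
$$\beta^{(s+1)}=\beta^{(s)}-\mu\, g_n(\beta^{(s)}),\qquad g_n(\beta)=-\frac1n\sum_{i=1}^n a_n(R_i)X_i .$$
It remains valid throughout the range of Theorem 2.

**Corollary 4.** *Assume the hypotheses of Theorem 2. Fix $\mu\in(0,\nu/c_H]$, and let $|\beta^{(0)}-\beta^*|=o_{\mathbb P}(1)$.*

*a) For $s\ge C\log n$, the iterate $\beta^{(s)}$ is within $o_{\mathbb P}(n^{-1/2})$ of every point of $\mathcal S_n$.*

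*b) Put $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$, $h=(p\log n/n)^{1/4}$ and $\hat c=e_1^\top g_n(\hat\beta+he_1)/(h\hat\Sigma_{11})$, where $\hat\beta$ is such an iterate or a point of $\mathcal S_n$. Then $\hat c^{-2}v_n^\top\hat\Sigma^{-1}v_n/\sigma^2_{v_n}\to1$ in probability.*

Wald intervals for $v_n^\top\beta^*$ are therefore asymptotically valid whenever one may take $b_n=0$.

## 4 Concluding Remarks

For Lipschitz scores, the normal approximation for GRR extends from dimensions below $n^{1/3}$ to dimensions $o(n/\log n)$, without convexity or further smoothness. We do not know whether the last logarithm can be removed. For scores with jumps our argument stops at $p=o(\sqrt n/\log n)$. Unbounded scores are not covered.

---

# Supplementary Material

## A Preliminaries

By a linear change of variables we take $\Sigma=I$ and write $\theta=\beta-\beta^*$. Let $\mathbf X$ be the design matrix and $\epsilon$ the noise vector. Put $c=c_H$ and
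$$t=p\log n,\qquad\varrho=\sqrt{\frac{p+\log n}n},\qquad r(\theta)=\epsilon-\mathbf X\theta,\qquad\theta_0=\frac{\mathbf X^\top\psi(\epsilon)}{cn}.$$
Outside a finite set, $\varphi=\varphi_0+\sum_ld_l\mathbb I(\cdot>x_l)$, with $\varphi_0$ bounded and Lipschitz on $\mathbb R$. Under 3a) the sum is empty.

A *rank vector* of $r$ is a permutation $\pi$ with $\pi_i<\pi_j$ whenever $r_i<r_j$. Let $\mathcal G(\theta)$ be the convex hull of the vectors $n^{-1}\mathbf X^\top a_n(\pi)$ over the rank vectors of $r(\theta)$. Since $\mathcal L$ is piecewise affine, its Clarke subdifferential is contained in $-n\mathcal G(\theta)$.

**The noise.** Condition 2 gives $|\ell(x+s)-\ell(x)-s\ell'(x)|\le L(|s|+s^2/2)$. Integrating the resulting lower bound for $f(x+s)$ gives $\mathbb Ee^{s\ell'(\epsilon_1)}\le e^{L(|s|+s^2/2)}$, so $\ell'(\epsilon_1)$ is sub-Gaussian. Hence $f$ is bounded and Lipschitz, and
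$$\mathbb E\sup_{|h|\le s}\{f(\epsilon_1+h)/f(\epsilon_1)-1\}^2\le Cs^2e^{Cs^2}.\tag2$$
For bounded $g$ put $c(g)=-\int gf'$. Since $f'$ has bounded variation, $s\mapsto\mathbb Eg(\epsilon_1-s)$ has a Lipschitz derivative, and
$$\big|\mathbb E[X_1g(\epsilon_1-X_1^\top\theta)]+c(g)\theta\big|\le C\|g\|_\infty|\theta|^2.\tag3$$

**Change of measure.** The law of $(\mathbf X,r(\theta))$ has density $\prod_if(r_i+X_i^\top\theta)/f(r_i)$ with respect to that of $(\mathbf X,\epsilon)$. By (2) and Cauchy–Schwarz, for $|\theta|\le\delta_0$ and every event $E$,
$$\mathbb P\{(\mathbf X,r(\theta))\in E\}\le e^{Cn|\theta|^2}\,\mathbb P\{(\mathbf X,\epsilon)\in E\}^{1/2}.\tag4$$
This is a quantitative form of the contiguity arguments of Jurečková (1969) and Tu et al. (2026).

**The design.** For a deterministic matrix $M$ and $s\ge p$, each of the following holds with probability at least $1-e^{-s}$:
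$$\|M\mathbf X\|\le C(\|M\|_F+\sqrt s\,\|M\|),\tag5$$
$$\|\mathbf X^\top M\mathbf X-\operatorname{tr}(M)I\|\le C(\sqrt s\,\|M\|_F+s\|M\|)\quad(M\text{ diagonal}).\tag6$$
They follow from Theorem 2.1 of Rudelson and Vershynin (2013) and from Bernstein's inequality, applied on a net of the sphere. In particular, w.h.p. $\|\mathbf X\|\le C\sqrt n$, $\max_i|X_i|\le C_2\sqrt t$ and $|\theta_0|\le C\varrho$.

**Lemma 1.** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be deterministic and $n$-Lipschitz. With high probability, for all $|\theta|\le\delta_0$ and all rank vectors $\pi$ of $r(\theta)$, the vector $u=a_n(\pi)-\Psi(r(\theta))$ satisfies*
$$|\mathbf X^\top u|\le C\sqrt{t+n|\theta|^2}\;|u|+1.$$

*Proof.* Let $J(r)$ be the set of indices $i$ with $|r_i-r_j|\le n^{-3}$ for some $j\ne i$. Reveal the $\epsilon_i$ in order, and let $N$ count those that fall within $n^{-3}$ of an earlier one. Each does so with conditional probability at most $Cn^{-2}$, so $\mathbb Ee^N\le2$. The remaining points are $n^{-3}$-separated, so $|J(\epsilon)|\le3N$.

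Let $P(r)$ be the projection onto the span of $a_n(\pi(r))-\Psi(r)$ and the $e_i$, $i\in J(r)$. Conditioning on $\epsilon$, (5) gives $\|P(\epsilon)\mathbf X\|\le C\sqrt s$ except with probability $3e^{-s}$. Take an $n^{-4}$-net of the ball with $e^{Ct}$ points $\theta'$, and use (4) with $s=A(t+n|\theta'|^2)$ for a large constant $A$. Then w.h.p. $\|P(r(\theta'))\mathbf X\|\le C\sqrt{t+n|\theta'|^2}$ on the whole net.

If $|\theta-\theta'|\le n^{-4}$, then $|r(\theta)-r(\theta')|\le Cn^{-7/2}$, so the two rank vectors agree outside $J(r(\theta'))$. Thus $u$ is within $Cn^{-5/2}$ of the range of $P(r(\theta'))$, and the claim follows. ∎

## B Proof of Theorem 1

Define
$$\Delta(\rho)=\sup\{|g-c(\theta_0-\theta)|:\ |\theta|\le\rho,\ g\in\mathcal G(\theta)\},\qquad\delta(\rho)=\sqrt{\frac{\log n}n}+\rho^2+\sqrt{\frac{\rho t}n}+\frac tn .$$

**Lemma 2.** *With high probability, for all $\rho\in[\varrho,\delta_0]$,*
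$$\max_i|\pi_i/n-F(r_i(\theta))|\le C\delta(\rho)\quad\text{for }|\theta|\le\rho\text{ and all rank vectors }\pi\text{ of }r(\theta),\tag7$$
$$\Delta(\rho)\le C\rho^2+C(\sqrt{t/n}+\rho)\,\delta(\rho)\quad\text{under 3a)},\tag8$$
$$\Delta(\rho)\le C\rho^{3/2}\quad\text{under 3a) or 3b), if }\rho^2\ge t/n.\tag9$$

*Proof.* By a union bound over dyadic values we may fix $\rho$.

Let $\hat F_\theta$ be the empirical distribution function of $r(\theta)$. The left side of (7) is at most $\|\hat F_\theta-F\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\|\hat F_0-F\|_\infty\le C\sqrt{\log n/n}$. Since $\mathbb EX=0$, we have $\|\mathbb E\hat F_\theta-F\|_\infty\le C\rho^2$.

The increment $\hat F_\theta(y)-\hat F_0(y)$ is a difference of empirical measures of two sets. Each is an intersection of two half-spaces of $\mathbb R^{p+1}$ and has probability at most $C\rho$. For such classes the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) bounds the uniform deviation by $C(\sqrt{\rho t/n}+t/n)$. This proves (7).

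Under 3a) put $\psi_\rho=\psi$ and $\lambda=1$. Under 3b), replace each jump of $\varphi$ by a linear ramp of width $\rho$, let $\psi_\rho$ be the result composed with $F$, and put $\lambda=1/\rho$. Then $\int|\psi_\rho'|^m\le C^m\lambda^{m-1}$ for $m\ge1$. Consider
$$h_{w,\theta}=w^\top X_1\{\psi_\rho(\epsilon_1-X_1^\top\theta)-\psi_\rho(\epsilon_1)\},\qquad|w|\le1,\ |\theta|\le\rho.$$
Since $f$ is bounded, for $m\ge2$,
$$\mathbb E|h_{w,\theta}-h_{w',\theta'}|^m\le m!\,C^m\lambda^{m-1}(\rho|w-w'|+|\theta-\theta'|)^m.$$
Bernstein's inequality gives mixed sub-Gaussian and sub-exponential increments on a $2p$-dimensional set of diameter $4\rho$. By chaining (Dirksen, 2015, Theorem 3.5), w.h.p. the empirical means of the $h_{w,\theta}$ are uniformly within $C\rho(\sqrt\lambda\,\varrho+\lambda\varrho^2)$ of their expectations. With (3), this gives
$$\big|n^{-1}\mathbf X^\top\{\psi_\rho(r(\theta))-\psi_\rho(\epsilon)\}+c(\psi_\rho)\theta\big|\le C\rho(\sqrt\lambda\,\varrho+\lambda\varrho^2)+C\rho^2.$$

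Under 3a), (7) gives $|a_n(\pi)-\psi(r(\theta))|\le C\sqrt n\,\delta(\rho)$. Lemma 1 then yields (8), and (9) follows.

Under 3b) with $\rho^2\ge t/n$, we have $\delta(\rho)\le C\rho$. Only $Cn\rho$ ranks lie within $Cn\rho$ of some $nx_l$, so $|a_n(\pi)-\psi_\rho(r(\theta))|^2\le Cn\rho$. Also $|c(\psi_\rho)-c|\le C\sqrt\rho$, and $n^{-1}|\mathbf X^\top(\psi_\rho-\psi)(\epsilon)|\le C\varrho\sqrt\rho$ by (5). Lemma 1 now yields (9). ∎

*Proof of Theorem 1.* Let $\rho_n=C_1\sqrt{t/n}$ with $C_1$ large. If $\delta_0$ is small, (9) gives $\theta^\top g<0$ for all $\rho_n\le|\theta|\le\delta_0$ and $g\in\mathcal G(\theta)$. No such $\theta$ is stationary, and moving it towards $0$ lowers the loss. The minimizers over the ball are therefore interior, hence stationary. Every stationary point $\hat\theta$ in the ball satisfies $c|\hat\theta-\theta_0|\le\Delta(\rho_n)$, which proves b).

Under 3a), (8) gives $\Delta(\rho_n)\le Ct/n$, so $|\hat\theta|\le C(\varrho+t/n)$. Applying (8) at this radius proves a). ∎

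## C An auxiliary estimator

From now on we assume the hypotheses of Theorem 2. Put $\Lambda=1$ in case a) and $\Lambda=\sqrt n$ in case b), so that $\Lambda t=o(n)$ in both cases. Put $\eta=(t/n)^{1/8}$ and $f_s^*(x)=\sup_{|h|\le s}f(x+h)$. Let $\tilde\varphi$ be a mollification of $\varphi_0$ at scale $n^{-1/2}$.

### C.1 Construction

We replace $a_n(\pi)$ by $\Psi(r)=\Phi(z)$, where $z=T(r)$, and introduce weights $w_j\ge1$.

*Case a).* Let $T(x)=e^\eta\int_{-\infty}^xf_\eta^*$. Let $\operatorname{proj}$ be the Euclidean projection onto the permutahedron, the convex hull of the permutations of $(1/n,\dots,n/n)$. With $\gamma\sim\mathcal N(0,I_n)$, set
$$U(z)=\mathbb E\operatorname{proj}(z+\gamma/n),\qquad\Phi(z)=\tilde\varphi(U(z)),\qquad w_j=1.$$
Then $|U(z)-\operatorname{proj}z|\le n^{-1/2}$. Also $\nabla U=I-\Pi$, where $\Pi$ is symmetric, $Cn$-Lipschitz in $z$, and satisfies $0\preceq\Pi\preceq I$.

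*Case b).* Let $T=F$, and let $G$ be the logistic distribution function. Define $V_{lj}=G\{\Lambda(z_j-q_l)\}$, where $q_l=q_l(z)$ solves $\sum_jV_{lj}=n(1-x_l)$. Set
$$\Phi(z)=\tilde\varphi(z)+\sum_ld_lV_l,\qquad k_{lj}=\Lambda G'\{\Lambda(z_j-q_l)\},\qquad w_j=1+\sum_lk_{lj}.$$
Then $\nabla q_l=k_l/\sum_jk_{lj}$ and $\nabla V_l=\operatorname{diag}(k_l)-k_lk_l^\top/\sum_jk_{lj}$.

In both cases $T'$ is bounded and Lipschitz, $f\le T'\le Cf_\eta^*$, and $\|T-F\|_\infty\le C\eta$ by (2). The map $\Psi$ is bounded, $C^1$ and permutation-equivariant.

Write $W=\operatorname{diag}(w_j)$ and $\Gamma=\operatorname{diag}(T'(r_j))$, so that $\nabla\Psi=\nabla\Phi\,\Gamma$. Split $\nabla\Phi=D+B$ into its diagonal and off-diagonal parts. The formulas above give
$$w_j\le C\Lambda,\qquad\|W^{-1/2}\nabla\Phi\,W^{-1/2}\|\le C,\qquad|\nabla\Phi\,e_j|+|\nabla\Psi^\top e_j|\le Cw_j.\tag{10}$$
Changing one coordinate of $r$ moves $\Psi(r)$ by at most $C$ in norm. For $V_l$ this holds because raising $z_i$ raises $V_{li}$, lowers the other coordinates, and preserves their sum.

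**Lemma 3.** *Let $\pi$ be a rank vector of $z$, and put $\operatorname{disc}(z)=\max_j|z_j-\pi_j/n|$. Then:*

*(i) $|z-\operatorname{proj}z|_\infty\le\operatorname{disc}(z)$;*

*(ii) if the coordinates of $z^\circ$ are at least $1/n$ apart, then $|\operatorname{proj}z-\pi/n|\le3|z-z^\circ|$.*

*Proof.* (i) Put $y=z-\operatorname{proj}z$. The projection maximizes $\langle y,\cdot\rangle$ over the permutahedron, so it is an average of vertices ordered like $y$. On the set $J$ where $y_j$ is maximal, these vertices take their $|J|$ largest values. Hence
$$|J|\max_jy_j=\sum_{j\in J}z_j-\sum_{j>n-|J|}j/n\le|J|\operatorname{disc}(z).$$
The minimum is treated in the same way.

(ii) Let $u=\pi/n$, and let $u^\circ$ be the corresponding vector for $z^\circ$. The vector $z^\circ-u^\circ$ is ordered like $u^\circ$. By the rearrangement inequality, $\langle z^\circ-u^\circ,u'-u^\circ\rangle\le0$ for all $u'$ in the permutahedron, so $\operatorname{proj}z^\circ=u^\circ$. Since also $\langle z,u-u^\circ\rangle\ge0$ and $|u|=|u^\circ|$,
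$$\langle z-z^\circ,u-u^\circ\rangle\ge\langle u^\circ,u^\circ-u\rangle=\tfrac12|u-u^\circ|^2 .$$
Thus $|u-u^\circ|\le2|z-z^\circ|$. The claim follows because $\operatorname{proj}$ is 1-Lipschitz. ∎

### C.2 Uniform control of the Jacobian

Let $\mathcal R$ be the set of vectors that agree with some $r(\theta)$, $|\theta|\le\rho_n$, in all but at most one coordinate. Put $H=n^{-1}\mathbf X^\top\nabla\Psi\,\mathbf X$.

**Lemma 4.** *With high probability, uniformly over $r\in\mathcal R$:*

- *(P1) $\|H-cI\|=o(1)$.*
- *(P2) $\|W^{1/2}\mathbf X\|\le C\sqrt n$ and $\|\mathbf X^\top BW^{-1/2}\|=o(\sqrt n)$.*
- *(P3) $|\mathbf X^\top\nabla\Phi\,e_j|+|\mathbf X^\top\nabla\Psi^\top e_j|\le C\sqrt t\,w_j$ for all $j$.*
- *(P4) $\Psi_j(r)=\psi(r_j)+o(1)$, unless $F(r_j)$ is within $o(1)$ of a jump.*
- *(P5) In case b), $q_l=x_l+o(1)$, $n/C\le\sum_jk_{lj}\le Cn$, and $|V_l-\mathbb I(\pi>nx_l)|^2\le C\sqrt n$ for every rank vector $\pi$.*

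*Proof.* First let $r$ be $\epsilon$ with its $i$-th coordinate replaced by a fixed number $y$. Fix a large constant $A$. Each assertion in Steps 1–3 fails with probability $O(e^{-At})$, uniformly in $i$ and $y$.

*Step 1: (P4) and (P5).* Since $n\eta^2/t\to\infty$, the DKW inequality gives $\operatorname{disc}(z)\le C\eta$. In case a), Lemma 3(i) gives $|z-U(z)|_\infty\le C\eta$, and (P4) follows.

In case b) we have $t=o(\sqrt n)$. By binomial tail bounds, every interval of length $1/\Lambda$ contains at most $C\sqrt n$ of the $z_j$, and at least $\sqrt n/C$ if it lies in $[0,1]$. Since $G$ has exponential tails,
$$\sum_jk_{lj}\le Cn,\qquad\sum_j|V_{lj}-\mathbb I(z_j>q_l)|\le C\sqrt n.$$
So $n(1-x_l)+O(\sqrt n)$ of the $z_j$ exceed $q_l$. This gives (P5) and (P4).

*Step 2: traces.* We claim that any deterministic $C^1$ map $\Xi:\mathbb R^n\to\mathbb R^n$ with $|\Xi|_\infty\le C$ and $\|\nabla\Xi\|\le C\Lambda$ satisfies
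$$\operatorname{tr}\nabla\Xi=-\sum_{j\ne i}\Xi_j\ell'(r_j)+o\big(n+\|\nabla\Xi\|_F^2/\Lambda\big).\tag{11}$$
We use a change of variables familiar from random matrix theory (Johansson, 1998). Take $s=\pm\sqrt{t/(n\Lambda)}$, so that $s\Lambda\to0$. Let $M$ be $\nabla\Xi$ without its $i$-th row and column. The map $r_{-i}\mapsto(r+s\Xi(r))_{-i}$ is a diffeomorphism, so
$$\mathbb E\exp\Big[\log\det(I+sM)+\sum_{j\ne i}\{\ell(r_j+s\Xi_j)-\ell(r_j)\}\Big]=1 .$$
By Markov's inequality the exponent is at most $At$.

Now $\log\det(I+sM)\ge s\operatorname{tr}M-s^2\|M\|_F^2$. Each summand is at least $s\Xi_j\ell'(r_j)-C|s|\omega(r_j)$, where $\omega(x)=\sup_{|h|\le C|s|}|\ell'(x+h)-\ell'(x)|$. The function $\omega$ is bounded and tends to zero almost everywhere, so $\sum_j\omega(r_j)=o(n)$ by Hoeffding's inequality. Divide by $|s|$ and use both signs. Since $t/|s|=o(n)$ and the omitted diagonal entry is $O(\Lambda)$, this proves (11).

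Apply (11) with $\Xi=\Psi$. By (10) and Step 1, $\|\nabla\Psi\|_F^2\le C\Lambda n$ and $|\Psi(r)-\psi(r)|^2=o(n)$. Bernstein's inequality gives $\sum_{j\ne i}\ell'(r_j)^2\le Cn$ and $\sum_{j\ne i}\psi(r_j)\ell'(r_j)=-cn+o(n)$. Therefore
$$\operatorname{tr}(D\Gamma)=cn+o(n).$$

In case a), apply (11) also with $\Xi=T(r)-U(T(r))$, which is $O(\eta)$ by Step 1. This gives $\operatorname{tr}(\Pi\Gamma)=o(n)$. For every $\tau>0$,
$$\operatorname{tr}\Pi\le\tau^{-1}\operatorname{tr}(\Pi\Gamma)+\#\{j:f(r_j)<\tau\}.$$
Letting $\tau\to0$ slowly and using Hoeffding's inequality gives $\operatorname{tr}\Pi=o(n)$. Hence $\|B\|_F^2\le C\operatorname{tr}\Pi=o(n)$. In case b), the formula for $\nabla V_l$ gives $\|BW^{-1/2}\|_F^2\le C\Lambda=o(n)$.

*Step 3: (P1)–(P3).* Condition on $r$, which is independent of $\mathbf X$, and take $s=At$ in (5) and (6). By (10), $\|BW^{-1/2}\|^2\le C\Lambda$, so (5) gives (P2) and (P3). By (6),
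$$\|\mathbf X^\top D\Gamma\mathbf X-\operatorname{tr}(D\Gamma)I\|\le C(\sqrt{t\Lambda n}+t\Lambda)=o(n).$$
By (P2), $\|\mathbf X^\top B\Gamma\mathbf X\|=o(n)$. This proves (P1).

*Step 4: uniformity.* When $\|\mathbf X\|\le C\sqrt n$, the quantities in (P1)–(P3) are Lipschitz in $(T(r),T'(r))$, with constants polynomial in $n$. Properties (P4) and (P5) follow from bounds on $\operatorname{disc}(z)$ and on interval counts, which survive polynomially small perturbations. It therefore suffices to let $\theta$ range over a net of size $e^{Ct}$, and $(T(y),T'(y))$ over a net of polynomial size in a bounded planar set. Since $n\rho_n^2=C_1^2t$, (4) and a union bound finish the proof for $A$ large. ∎

### C.3 Moving one observation

Put $S(\theta)=n^{-1}\mathbf X^\top\Psi(r(\theta))$. Let $\Omega$ be the high-probability event on which the following hold:

- the conclusions of Lemmas 2 and 4, and of Lemma 1 for $\Psi$ and, in case a), for $\psi$;
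- the bounds listed after (6), and $|S(0)|\le C\varrho$;
- $\|\mathbf X_J\|\le C(p+\sqrt n\log n)^{1/2}$ for every set $J$ of at most $\sqrt n$ rows.

The bounds on $S(0)$ and $\mathbf X_J$ follow from (5).

Let $\Omega_0$ be the event that $|S(0)|\le C\varrho$ and that (P1)–(P5) hold at every $r(\theta)$ with $|\theta|\le\rho_n$, with suitably enlarged bounds. On $\Omega_0$, for $C_1$ large, the map $\theta\mapsto\theta+S(\theta)/c$ is a contraction of the ball of radius $\rho_n$. So $S$ has a unique zero $\tilde\theta$ there, and $|\tilde\theta|\le C\varrho\le\rho_n/2$. We call $\tilde\theta$ the *fit*, put $\tilde r=r(\tilde\theta)$, and set $\tilde\theta=0$ off $\Omega_0$.

Let $\Omega_i$ be the event that the data lie in $\Omega_0$ whenever $(X_i,\epsilon_i)$ is replaced by any $(x,y)$ with $|x|\le C_2\sqrt t$. It depends only on the other observations.

We have $\Omega\subset\Omega_i$. Indeed, the new residual vectors belong to $\mathcal R$. By (10), the new row changes the left sides of (P1), (P2) and (P3) by at most $C\sqrt{\Lambda t/n}$, $C\sqrt{\Lambda t}$ and $C\sqrt t\,w_j$. Finally, $S(0)$ changes by $O(n^{-1/2})$.

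On $\Omega_i$, replace observation $i$ by $(0,y)$. The value of $\Psi_i$ at the fit is continuous in $y$, and by (P4) it takes both signs on a fixed compact interval. Let $y_i$ be its smallest zero there. Let $\theta^{(i)}$ and $q_l^{(i)}$ be the corresponding values of $\tilde\theta$ and $q_l$, and set $\theta^{(i)}=0$ off $\Omega_i$. These quantities do not depend on observation $i$. Because $\Psi_i=0$ at this point, **$\theta^{(i)}$ is also the fit when observation $i$ equals $(x,\,y_i+x^\top\theta^{(i)})$.**

By independence, w.h.p. $|X_i^\top\theta^{(i)}|\le C\varrho\sqrt{\log n}\le\eta/2$ for all $i$. We add this requirement to $\Omega$.

**Lemma 5.** *On $\Omega_i$, replace observation $i$ by $(x,y)$ with $|x|\le C_2\sqrt t$, and evaluate all quantities at the fit. Then, for all $y$,*
$$|\tilde\theta-\theta^{(i)}|+\sum_l|q_l-q_l^{(i)}|\le C\sqrt t/n.\tag{12}$$
*If also $|x^\top\theta^{(i)}|\le\eta/2$, then $|\tilde r_i-y|\le\eta$ for all $y$, and*
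$$\int\frac{T'(\tilde r_i)^2w_i}{f(y)}\,dy\le C.\tag{13}$$

*Proof.* The implicit function theorem gives
$$\partial_y\tilde\theta=n^{-1}T'(\tilde r_i)H^{-1}\mathbf X^\top\nabla\Phi\,e_i.\tag{14}$$
By (P3), $|\partial_y\tilde\theta|\le C\sqrt t\,T'(\tilde r_i)w_i/n$. The same bound holds for
$$\partial_yq_l=\frac{k_l^\top\Gamma(e_i-\mathbf X\partial_y\tilde\theta)}{\sum_jk_{lj}},$$
by (P2) and (P5). Since $\Lambda t=o(n)$, it follows that $\partial_y\tilde r_i=1+o(1)$ and $\partial_yV_{li}\ge k_{li}T'(\tilde r_i)/2$. Both $T$ and $V_{li}$ are bounded, so
$$\int T'(\tilde r_i)w_i\,dy\le C.$$
Integrating the derivative bounds from $y_i+x^\top\theta^{(i)}$ gives (12).

Under the extra assumption, $|\tilde r_i-y|\le\eta/2+Ct/n\le\eta$, so $T'(\tilde r_i)\le Cf_1^*(y)$. By (2), $\int(f_1^*)^2/f<\infty$. Outside a fixed compact interval of values of $y$ we have $w_i\le C$, by (P5). On that interval $T'(\tilde r_i)/f(y)\le C$. Together with the last display, this gives (13). ∎

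## D Proof of Theorem 2

### D.1 Linearization of the fit

**Lemma 6.** *Uniformly over unit vectors $v$,*
$$\sum_{i=1}^n\mathbb E\Big[v^\top\Big\{\tilde\theta-\theta^{(i)}-\frac{X_i\psi(\epsilon_i)}{cn}\Big\}\Big]^2=o(1/n).$$
*Consequently $\operatorname{Var}\{v^\top(\tilde\theta-\theta_0)\}=o(1/n)$.*

*Proof.* Put $Z_i=v^\top X_i$, $N=\nabla\Phi\,W^{-1/2}$ and $Q=n^{-1}\nabla\Psi\,\mathbf XH^{-1}\mathbf X^\top N$, evaluated at the fit. Vary the $i$-th noise value $y$. By (14),
$$n\,v^\top\partial_y\tilde\theta=T'(\tilde r_i)w_i^{1/2}\,v^\top H^{-1}\mathbf X^\top Ne_i,\qquad\partial_y\Psi_i=T'(\tilde r_i)w_i^{1/2}(N_{ii}-Q_{ii}).$$
Therefore $\partial_y(nv^\top\tilde\theta-Z_i\Psi_i/c)=T'(\tilde r_i)w_i^{1/2}\xi_i$, where
$$\xi_i=v^\top(H^{-1}-c^{-1}I)\mathbf X^\top Ne_i+c^{-1}v^\top\mathbf X^\top BW^{-1/2}e_i+c^{-1}Z_iQ_{ii}.$$

On $\Omega_0$, (10) and (P2) give $\|\mathbf X^\top N\|\le C\sqrt n$ and $\|\nabla\Psi\,\mathbf X\|\le C\sqrt{\Lambda n}$. Since $Q$ has rank at most $p$, we get $\|Q\|_F^2\le Cp\Lambda$. Using (P1), (P2) and $\mathbb E\max_iZ_i^2\le C\log n$,
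$$\mathbb E\big[\mathbb I_{\Omega_0}|\xi|^2\big]\le o(n)+C\Lambda t=o(n).$$

On $\Omega$, integrate from $y_i+X_i^\top\theta^{(i)}$, where $\tilde\theta=\theta^{(i)}$ and $\Psi_i=0$, to $\epsilon_i$. Cauchy–Schwarz and (13) give
$$\{nv^\top(\tilde\theta-\theta^{(i)})-Z_i\Psi_i(\tilde r)/c\}^2\le C\int\xi_i(y)^2f(y)\,dy .$$
Every data set in this integral lies in $\Omega_0$, and integrating against $f$ resamples $\epsilon_i$. So the expectation of the left side over $\Omega$ is at most $C\,\mathbb E[\mathbb I_{\Omega_0}\xi_i^2]$. These bounds sum to $o(n)$.

Next, $|\tilde r_i-\epsilon_i|\le\eta$ on $\Omega$, so (P4) gives $\mathbb E[\mathbb I_\Omega Z_i^2\{\Psi_i(\tilde r)-\psi(\epsilon_i)\}^2]=o(1)$. The complement of $\Omega$ contributes negligibly, because $\tilde\theta$ and $\theta^{(i)}$ are bounded. This proves the first claim.

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})^2$ whenever $Z^{(i)}$ does not depend on observation $i$ (Boucheron et al., 2013, Theorem 3.1). Apply it to $Z=v^\top(\tilde\theta-\theta_0)$ and $Z^{(i)}=v^\top\{\theta^{(i)}-\theta_0+X_i\psi(\epsilon_i)/(cn)\}$. ∎

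### D.2 Stationary points are close to the fit

**Lemma 7.** *With high probability, for all $|\theta|\le\rho_n$ and $g\in\mathcal G(\theta)$,*
$$|g+c(\theta-\tilde\theta)|\le o(1)\,|\theta-\tilde\theta|+\varepsilon_n,$$
*where $\varepsilon_n=C\sqrt t/n$ in case a) and $\varepsilon_n=C\sqrt t\,n^{-3/4}$ in case b). In both cases $\varepsilon_n=o(n^{-1/2})$.*

*Proof.* By (P1), $|S(\theta)+c(\theta-\tilde\theta)|\le o(1)|\theta-\tilde\theta|$. It remains to compare $g$ with $S(\theta)$.

In case b), (7) and (P5) give $|a_n(\pi)-\Psi(r(\theta))|^2\le C(t+\sqrt n)\le C\sqrt n$, and Lemma 1 finishes the proof.

In case a) we first show that the residuals $\tilde r$ do not cluster. Put $k=\lceil\sqrt n\rceil$ and $m=\lfloor\eta k/8\rfloor$. Fix an interval $\mathcal I$ of length $k/n$ and a set $J$ of $m$ indices, and condition on $\mathbf X$ and $\epsilon_{J^c}$.

Consider two values $\epsilon_J,\epsilon_J'$ for which the data lie in $\Omega$. Let $S,S'$ and $\tilde\theta,\tilde\theta'$ be the corresponding maps and fits. By (P1) and the Lipschitz property of $\Psi$,
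$$|\tilde\theta-\tilde\theta'|\le\frac2c|S(\tilde\theta')-S'(\tilde\theta')|\le Cn^{-1/2}|\epsilon_J-\epsilon'_J|.$$
Since $\|\mathbf X_J\|/\sqrt n=o(\eta)$, it follows that
$$|\tilde r_J-\tilde r_J'|\ge e^{-\eta/2}|\epsilon_J-\epsilon_J'|.$$
Thus $\epsilon_J\mapsto\tilde r_J$ is injective on $\Omega$, and its inverse expands volume by a factor of at most $e^{\eta m/2}$. On $\Omega$ we also have $f(\epsilon_j)\le f_\eta^*(\tilde r_j)=e^{-\eta}T'(\tilde r_j)$. Changing variables gives
$$\mathbb P\{\Omega,\ T(\tilde r_j)\in\mathcal I\text{ for all }j\in J\}\le(e^{-\eta/2}k/n)^m .$$
By Markov's inequality for the number of such sets $J$, the probability that $\Omega$ holds and $\mathcal I$ contains more than $k$ of the $T(\tilde r_j)$ is at most
$$\frac{\binom nm}{\binom km}\Big(\frac{e^{-\eta/2}k}{n}\Big)^m\le\Big(\frac{e^{-\eta/2}k}{k-m}\Big)^m\le e^{-\eta m/4}\le e^{-n^{1/4}/C}.$$

So w.h.p. each bin $[jk/n,(j+1)k/n)$ contains at most $k$ coordinates of $T(\tilde r)$. Each bin also contains $k$ points of $\mathbb Z/n$. Moving the coordinates to distinct lattice points within their bins produces a vector $z^\circ$ with gaps at least $1/n$ and $|z^\circ-T(\tilde r)|\le2$.

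By Lemma 3(ii), for every $\theta$ and every rank vector $\pi$ of $r(\theta)$,
$$|a_n(\pi)-\Psi(r(\theta))|\le C+C|T(r(\theta))-z^\circ|\le C+C\sqrt n\,|\theta-\tilde\theta| .$$
Lemma 1 now gives $|g-S(\theta)|\le C\sqrt t/n+C\sqrt{t/n}\,|\theta-\tilde\theta|$. ∎

Set $b_n=\mathbb E\tilde\theta$. By Appendix B and Lemma 7, w.h.p. every $\hat\theta\in\mathcal S_n$ satisfies $|\hat\theta-\tilde\theta|\le C\varepsilon_n$. Since $\mathbb E\theta_0=0$, Lemma 6 gives the first display of Theorem 2. Lyapunov's theorem for $v^\top\theta_0$ gives the normal limit.

### D.3 When the centering is negligible

In case a)(i), Theorem 1 already gives $|R_n|=o(n^{-1/2})$ w.h.p.

Consider (ii) and (iii). The vector $b_n$ does not depend on $a_n$, so we may take $a_n(i)=\varphi\{i/(n+1)\}$. Reflecting the design in (ii), or the noise in (iii), maps $\mathcal S_n$ to $-\mathcal S_n$ and preserves the law of the data. Hence the midpoint of the range of $v^\top\theta$ over $\mathcal S_n$ has a symmetric law. With $v=b_n/|b_n|$, the normal limit forces $\sqrt n|b_n|\to0$.

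For the two remaining cases put $\bar b_n=|b_n|+n^{-1/2}$. By (12) and Lemma 6,
$$\mathbb E\theta^{(1)}=b_n+O(\sqrt t/n),\qquad\sup_{|v|=1}\mathbb E(v^\top\theta^{(1)})^2\le C\bar b_n^2.\tag{15}$$
By exchangeability and $S(\tilde\theta)=0$,
$$\mathbb E[\mathbb I_{\Omega_0}X_1\Psi_1(\tilde r)]=0.\tag{16}$$
It suffices to prove $|b_n|=o(\bar b_n)$.

*Case a)(iv).* On $\Omega_1$, let $\alpha(x,y)$ be the value of $\Psi_1$ at the fit when observation 1 is $(x,y)$. Put $\alpha=0$ off $\Omega_1$. Let $\bar\alpha(x)=\mathbb E\alpha(x,\epsilon_1)$ for $|x|\le C_2\sqrt t$, and extend it to $\mathbb R^p$ by radial projection. By (16), $|\mathbb E[X\bar\alpha(X)]|=O(n^{-4})$.

Differentiating the equation $S(\tilde\theta)=0$ in $x$, and using (P3), (12) and $|\partial_y\alpha|\le C$, gives
$$\nabla_x\alpha=-(\partial_y\alpha)\,\tilde\theta-n^{-1}\alpha\,H^{-\top}\mathbf X^\top\nabla\Psi^\top e_1=-(\partial_y\alpha)\,\theta^{(1)}+O(\sqrt t/n).$$
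On $\Omega_1$, (P4) and (12) give $\alpha(x,y)=\psi(y-x^\top\theta^{(1)})+o(1)$. Hence
$$\int(\partial_y\alpha)f\,dy=-\int\alpha f'\,dy=c+o(1)+O(|x^\top\theta^{(1)}|).$$
By (15) and Cauchy–Schwarz, for $|x|<C_2\sqrt t$,
$$|\nabla\bar\alpha(x)+cb_n|\le\big[o(1)+C\{\mathbb E(x^\top\theta^{(1)})^2\}^{1/2}\big]\,\bar b_n .$$
Outside this ball the gradient is bounded, and $X$ falls there with probability $O(n^{-10})$.

Put $h(x)=\bar\alpha(x)+cb_n^\top x$. Since $|\theta^{(1)}|\le C\varrho\to0$, we obtain $\mathbb E|\nabla h(X)|^2=o(\bar b_n^2)$. By (iv),
$$c|b_n|\le|\mathbb E[Xh(X)]|+O(n^{-4})\le\{\operatorname{Var}h(X)\}^{1/2}+O(n^{-4})=o(\bar b_n).$$

*Case b).* Put $s=X_1^\top\theta^{(1)}$. On $\Omega_1$ define
$$g(y)=\tilde\varphi(F(y))+\sum_ld_lG\big[\Lambda\{F(y)-q_l^{(1)}\}\big],$$
and put $g=0$ elsewhere. This function does not depend on observation 1, and $c(g)=c+o(1)$ on $\Omega_1$ by (P5).

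We have $\Lambda t/n\to0$, and $\log G'$ is Lipschitz. So (12) gives, on $\Omega$,
$$|\Psi_1(\tilde r)-g(\epsilon_1-s)|\le\frac{Ct}n\Big(1+\sum_l\Lambda G'\big[\Lambda\{F(\epsilon_1-s)-q_l^{(1)}\}\big]\Big).$$
For $|s|\le1$ the last factor has bounded mean over $\epsilon_1$, because $F(\epsilon_1-s)$ has a bounded density near each $x_l$. Then (16) gives $|\mathbb E[X_1g(\epsilon_1-s)]|\le Ct/n$.

Applying (3) conditionally on the other observations yields $|\mathbb E[c(g)\theta^{(1)}]|\le Ct/n$. By (15), $c|b_n|\le Ct/n+o(\bar b_n)=o(\bar b_n)$. This completes the proof of Theorem 2. ∎

## E Proofs of Proposition 3 and Corollary 4

*Proof of Proposition 3.* Fix a unit vector $v$. All error terms are uniform in $v$. Put
$$Z=v^\top X_1,\qquad s=X_1^\top\theta^{(1)},\qquad h=|X_1|^2/(cn).$$
Apply Lemma 7 at $\theta=\tilde\theta$, then Lemma 1 with $\psi$, and (7). This gives, w.h.p.,
$$n^{-1}|\mathbf X^\top\psi(\tilde r)|\le C\{\sqrt p\log n/n+(t/n)^{5/4}\}=o(p/n).$$
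By exchangeability, $\mathbb E[Z\psi(\tilde r_1)]=o(p/n)$. Summing Lemma 6 over an orthonormal basis gives
$$\mathbb E\big|\tilde\theta-\theta^{(1)}-X_1\psi(\epsilon_1)/(cn)\big|^2=o(p/n^2).$$
Since $\psi$ is Lipschitz and $(Z,s,h)$ is independent of $\epsilon_1$, it follows that
$$\mathbb E[Z\,M(s,h)]=o(p/n),\qquad M(s,h):=\int\psi\{y-s-h\psi(y)\}f(y)\,dy.$$

We have $\partial_s^2M(s,0)=-\int\psi'(y)f'(y+s)\,dy$, which is bounded and continuous. Also
$$M(s,h)-M(s,0)=-h\int_0^1\!\!\int\psi(y)\,\psi'\{y-s-uh\psi(y)\}f(y)\,dy\,du.$$
The double integral tends to $\int\psi\psi'f$ as $(s,h)\to0$. To see this, approximate $\psi'$ in $L^1(\mathbb R)$ by continuous functions, and note that $\epsilon_1-s-uh\psi(\epsilon_1)$ has a bounded density for small $h$. Hence
$$M(s,h)=-cs-\frac{s^2}2\int\psi'f'-h\int\psi\psi'f+(s^2+h)\,\omega(s,h),$$
where $\omega$ is bounded and tends to zero at the origin. Since $\mathbb E(s^2+h)^2\le C(p/n)^2$, the last term contributes $o(p/n)$.

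By (15), $\mathbb E[Zs]=v^\top b_n+o(p/n)$. By Theorem 1, Lemma 7 and (12), $\theta^{(1)}$ differs from $(cn)^{-1}\sum_{j\ge2}X_j\psi(\epsilon_j)$ by $o(\sqrt{p/n})$ in $L^2$. This sum has covariance $(n-1)I/(cn)^2$, so
$$\mathbb E[Zs^2]=\frac{\mathbb E[Z|X_1|^2]}{c^2n}+o(p/n).$$
Substituting and solving for $v^\top b_n$ gives the formula.

Finally, $\tilde\theta-\theta_0$ has mean $b_n$, and w.h.p. its norm is at most $Cp/n$. If $|b_n|\asymp p/n$, its norm therefore exceeds $|b_n|/2$ with probability bounded away from zero. Since $|\hat\theta-\tilde\theta|\le C\sqrt t/n=o(p/n)$, the lower bound follows. ∎

*Proof of Corollary 4.* By (9) and Lemma 7, $|\tilde\theta-\theta_0|=o(\rho_n)$. Since $|\tilde\theta|\le\rho_n/2$, (9) extends the inequality of Lemma 7 to any ball whose radius tends to zero. Return to the original coordinates, and write $\tilde\beta$ for the fit. On such a ball,
$$|\beta^{(s+1)}-\tilde\beta|\le\{\|I-\mu c\Sigma\|+o(1)\}\,|\beta^{(s)}-\tilde\beta|+C\varepsilon_n .$$
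Because $\|I-\mu c\Sigma\|\le1-\mu c\nu$, the iterates remain in a shrinking ball, and a) follows.

By (9), $g_n(\hat\beta+he_1)=ch\Sigma e_1+o_{\mathbb P}(h)$. By (6), $\|\hat\Sigma-\Sigma\|=o_{\mathbb P}(1)$. This proves b). ∎

## References

Blondel, M., Teboul, O., Berthet, Q. and Djolonga, J. (2020). Fast differentiable sorting and ranking. *Proc. ICML*; arXiv:2002.08871.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20, no. 53.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110, 14557–14562.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* 232, 367–388.

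Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1, 799–821.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* 43, 1449–1458.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91, 151–204.

Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *Ann. Math. Statist.* 40, 1889–1900.

Jurečková, J. (1971). Nonparametric estimate of regression coefficients. *Ann. Math. Statist.* 42, 1328–1338.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172, 983–1079.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

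Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17, 382–400.

Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.* 13, 1403–1417.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *J. Amer. Statist. Assoc.* 115, 1700–1714.

Wegner, F. (1981). Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 9–15.
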